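# Gromov–Wasserstein Learning Recovers the Principal Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov–Wasserstein (GW) distance is widely used to fit low-dimensional models to high-dimensional data. Which features of the data it keeps is not understood, even for Gaussian data. The optimal coupling between two Gaussians is known to perform principal component analysis (PCA) if the coupling is forced to be Gaussian, but the form of the unrestricted optimum has remained open. In this paper, we determine the features that it uses. For a Gaussian distribution on $\mathbb R^d$ with a gap after its $r$th eigenvalue, and any distribution on $\mathbb R^r$ with finite fourth moments, every optimal coupling for the quadratic GW distance is a function of the top $r$ principal components and the norm of the data point. In general, the norm cannot be dropped. The same argument extends the principal subspace theorem from $k$-means to $k$-medians, and to every rotation-invariant model trained with a $p$-Wasserstein loss, $0<p<2$, with or without entropic regularization. Both results follow from a new comparison theorem: the principal projection dominates every other projection of the same rank in the convex order, conditionally on the norm.

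## 1 Introduction

Optimal transport provides loss functions for many unsupervised learning methods. Wasserstein distances are used for clustering and for training generative models. The Gromov–Wasserstein distance (Mémoli, 2011) compares distributions on different spaces, and is used for generative modeling across dimensions (Bunne et al., 2019) and for dimension reduction (Clark et al., 2025). These objectives are nonconvex, and their global minimizers are rarely known.

A standard benchmark is whether a method recovers the principal subspace of Gaussian data. For linear generators, this was proved for the 2-Wasserstein loss in (Feizi et al., 2017), for the 1-Wasserstein loss in (Cho and Suh, 2019), and for the entropic and Sinkhorn versions of the 2-Wasserstein loss in (Reshetova et al., 2021). For $k$-means, it is the principal subspace theorem of (Tarpey et al., 1995); see also (Luschgy and Pagès, 2002). In each of these results, either the loss is the squared error or the model can reproduce a projection of the data exactly.

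Much less is known for the quadratic GW distance. Delon et al. (2022) showed that the best *Gaussian* coupling of two Gaussians projects on the top principal components and rescales them. They bounded the unrestricted value and left the form of the unrestricted optimizer open. Exact Gaussian solutions are available for a different objective, which compares inner products instead of distances (Le et al., 2022; Dandapanthula et al., 2025). For more general data, Dumont et al. (2025) and Murray and Pickarski (2024) studied when optimal couplings are induced by maps, without identifying the directions that these maps use.

The difficulty is that the GW objective involves the norm of the data point as well as its projection, and the two are dependent. The $k$-medians objective has the same feature. Eigenvalue interlacing shows that the principal projection is more spread out than any other, but it does not control the joint law of the projection and the norm.

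In this paper, we show that any projection can be exchanged for the principal one while keeping the norm fixed (Theorem 3). We deduce that optimal GW couplings see Gaussian data only through the top principal components and the norm, whatever the lower-dimensional distribution is (Theorem 1). We also obtain a principal subspace theorem for $p$-Wasserstein losses with nonlinear generators (Theorem 2). To our knowledge, the first result is new even between two Gaussians, and the second even for $k$-medians. Finally, we compute the optimal one-dimensional GW embedding of a Gaussian. We do not give a closed form for the optimal map in general.

## 2 Preliminaries

Throughout, $X\sim\mu$ is a data point in $\mathbb R^d$. We write $x_{\le r}=(x_1,\dots,x_r)$ and $x^2=(x_1^2,\dots,x_d^2)$. The matrix $E_r\in\mathbb R^{d\times r}$ has the standard basis vectors $e_1,\dots,e_r$ as columns. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, mutual information is $I$, and $\varepsilon\ge0$ is a regularization parameter.

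### 2.1 Wasserstein Learning

For a distribution $\nu$ on $\mathbb R^d$, let

$$
W_{p,\varepsilon}(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi\|X-Y\|^p+\varepsilon I_\pi(X;Y).
$$

A Wasserstein GAN minimizes this quantity over a class of generated distributions. When $\varepsilon=0$ and the class consists of all distributions with at most $k$ atoms, the problem is $k$-means for $p=2$ and $k$-medians for $p=1$.

### 2.2 Gromov–Wasserstein Learning

For $\nu$ on $\mathbb R^r$, with both distributions having finite fourth moments, let

$$
GW_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E\big(\|X-\bar X\|^2-\|Y-\bar Y\|^2\big)^2+\varepsilon I_\pi(X;Y),\tag{1}
$$

where $(X,Y)$ and $(\bar X,\bar Y)$ are independent with law $\pi$. The minimum is attained by weak compactness and lower semicontinuity. A GW GAN minimizes (1) over a class of $\nu$. Minimizing $GW_0$ over all $\nu$ is multidimensional scaling with the squared stress (Takane et al., 1977).

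We may center both distributions. Expanding the square then shows that the objective in (1) is a constant minus

$$
J(\pi)=4\,\mathbb E_\pi\big[\|X\|^2\|Y\|^2\big]+8\|C_\pi\|_F^2-\varepsilon I_\pi(X;Y),\qquad C_\pi=\mathbb E_\pi[XY^T].\tag{2}
$$

As in (Vayer, 2020; Zhang et al., 2024), we linearize the second term. For $A\in\mathbb R^{d\times r}$, put

$$
H_A(\pi)=\mathbb E_\pi\big[4\|X\|^2\|Y\|^2+16X^TAY\big]-\varepsilon I_\pi(X;Y).
$$

Then, for every $A$ and $\pi$,

$$
J(\pi)=H_A(\pi)-8\|A\|_F^2+8\|C_\pi-A\|_F^2.\tag{3}
$$

### 2.3 Ordered Distributions

By *Gaussian data* we mean $\mu=\mathcal N(0,\Lambda)$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. An $r$-dimensional subspace is *principal* if it is spanned by eigenvectors for the $r$ largest eigenvalues. By Ky Fan's principle, an orthonormal basis $U$ of any other $r$-dimensional subspace satisfies $\mathbb E\|U^TX\|^2<\lambda_1+\dots+\lambda_r$.

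Parts of our results hold for a larger class. We call $\mu$ *ordered* if it has a density $P(x^2)$, where $P$ is a Borel function on $(0,\infty)^d$ such that

$$
P\big(s+t(e_k-e_{k+1})\big)\ge P(s)\qquad\text{for }k<d,\quad 0\le t<s_{k+1}.\tag{4}
$$

This includes every density $\psi(x^T\Lambda^{-1}x)$ with $\psi$ nonincreasing, such as Gaussians, Student distributions and uniform distributions on solid ellipsoids. The class is closed under mixtures and under reweighting by a function of $\|x\|$.

## 3 Population Solutions

Our first result describes the optimal couplings in (1).

**Theorem 1.** *Let $1\le r<d$ and $\varepsilon\ge0$. Let $\mu$ be an ordered distribution on $\mathbb R^d$ and $\nu$ any distribution on $\mathbb R^r$, both with finite fourth moments. Put $G=(X_{\le r},\|X\|)$.*

*(a) Under some optimal coupling for (1), $X-G-Y$ is a Markov chain.*

*(b) Suppose that the data are Gaussian. Under every optimal coupling, the column space of $\mathrm{Cov}(X,Y)$ is a principal subspace. If $\lambda_r>\lambda_{r+1}$, then $X-G-Y$ is a Markov chain under every optimal coupling. If in addition $\varepsilon=0$, every optimal coupling has the form*

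$$
Y=T(X_1,\dots,X_r,\|X\|)
$$

*for a Borel map $T$.*

Since $\nu$ is arbitrary, the theorem applies to a GW GAN with any generator architecture, whether or not the generator is optimal. It also applies to every global minimizer of the squared stress. In each case, the last $d-r$ components enter only through the length of the PCA residual. If $\lambda_r=\lambda_{r+1}$, the conclusions of (b) hold in an eigenbasis that may depend on the coupling.

We next consider Wasserstein losses.

**Theorem 2.** *Let $0<p\le2$ and $\varepsilon\ge0$. Let $\mu$ be ordered, and let $\nu$ be a distribution on $\mathbb R^d$ whose support spans a subspace $S$ of dimension $1\le r<d$. Assume that both have finite $p$th moments. There is an orthogonal matrix $O$ with $OS=\mathrm{span}(e_1,\dots,e_r)$ such that*

$$
W_{p,\varepsilon}(\mu,O_\#\nu)\le W_{p,\varepsilon}(\mu,\nu).
$$

*The inequality is strict if the data are Gaussian, $p<2$, and $S$ is not principal.*

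Thus, for Gaussian data and $p<2$, every minimizer over a class closed under orthogonal maps has a support that spans a principal subspace. In particular, every optimal set of $k$ medians spans a principal subspace. The conclusion survives any orthogonally invariant penalty on $\nu$. This covers the Sinkhorn divergence (Genevay et al., 2018), whose penalty is $-W_{p,\varepsilon}(\nu,\nu)/2$.

Both theorems rest on the following comparison. Let $\Omega=\{(z,\rho)\in\mathbb R^r\times(0,\infty):\|z\|<\rho\}$, and let $\partial_b$ denote the derivative in $z$ along $b\in\mathbb R^r$.

**Theorem 3.** *Let $S\subset\mathbb R^d$ be a subspace of dimension $1\le r<d$. It has an orthonormal basis $U\in\mathbb R^{d\times r}$ with the following properties.*

*(a) For every ordered $\mu$, there are random vectors $X,X'$, both with law $\mu$, such that*

$$
\|X'\|=\|X\|,\qquad \mathbb E[X'_{\le r}\mid X]=U^TX,\tag{5}
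$$

*and $X-(X'_{\le r},\|X'\|)-X'$ is a Markov chain. Hence, for every Borel $f:\Omega\to(-\infty,\infty]$ that is convex in $z$,*

$$
\mathbb Ef(U^TX,\|X\|)\le\mathbb Ef(X_{\le r},\|X\|)\tag{6}
$$

*whenever the expectations exist.*

*(b) Suppose that the data are Gaussian and $S$ is not principal. There is a nonzero $b\in\mathbb R^r$ such that, whenever the two sides of (6) are finite and equal, $f(\cdot,\rho)$ is finite and $\partial_bf(\cdot,\rho)$ is constant on the ball $\|z\|<\rho$ for almost every $\rho$.*

For Gaussian data and a function $f$ that does not depend on $\rho$, inequality (6) is a classical consequence of eigenvalue interlacing. What is new is that the dependence on $\rho$ is unrestricted. We prove Theorem 3 in Section 4.

### 3.1 Proofs of Theorems 1 and 2

We first apply Theorem 3 to a general transport problem. Let $\nu$ be a distribution on $\mathbb R^m$. Let $\kappa(z,\rho,y)$ be continuous on $\overline\Omega\times\mathbb R^m$, and smooth and convex in $z$ on $\Omega$. Assume that $|\kappa|\le c_1(\rho)+c_2(y)$, where $c_1,c_2$ are continuous and $c_1(\|X\|)$, $c_2(Y)$ are integrable. Define

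$$
\mathcal V(U)=\max_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi\kappa(U^TX,\|X\|,Y)-\varepsilon I_\pi(X;Y).
$$

**Lemma 4.** *Let $S,U$ be as in Theorem 3 and let $\mu$ be ordered. Then $\mathcal V(U)\le\mathcal V(E_r)$. Suppose that equality holds, the data are Gaussian, and $S$ is not principal. Then there are $b\ne0$ and a Borel function $\gamma$ such that every maximizer for $\mathcal V(E_r)$ satisfies, almost surely,*

$$
\partial_b\kappa(X_{\le r},\|X\|,Y)=\gamma(\|X\|),\qquad \partial_b^2\kappa(X_{\le r},\|X\|,Y)=0.\tag{7}
$$

**Proof.** Given a coupling $(X,Y)$, draw $X'$ as in Theorem 3(a), conditionally independently of $Y$ given $X$. By (5) and Jensen's inequality,

$$
\mathbb E\kappa(X'_{\le r},\|X'\|,Y)\ge\mathbb E\kappa(U^TX,\|X\|,Y).
$$

Data processing gives $I(X';Y)\le I(X;Y)$. This proves the inequality.

For the equality case, we use duality: (Villani, 2009, Theorem 5.10) for $\varepsilon=0$ and (Nutz, 2022, Section 4) for $\varepsilon>0$. Under our assumptions on $\kappa$, these results give $v\in L^1(\nu)$ such that

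$$
\mathcal V(E_r)=\mathbb Ef(X_{\le r},\|X\|)+\int v\,d\nu,
$$

where

$$
f(z,\rho)=\begin{cases}\sup_y\,[\kappa(z,\rho,y)-v(y)],&\varepsilon=0,\\[2pt] \varepsilon\log\int e^{(\kappa(z,\rho,y)-v(y))/\varepsilon}\,d\nu(y),&\varepsilon>0.\end{cases}
$$

The function $f$ is Borel, convex in $z$, and bounded below by a constant minus $c_1(\rho)$. Weak duality and (6) give

$$
\mathcal V(U)\le\mathbb Ef(U^TX,\|X\|)+\int v\,d\nu\le\mathcal V(E_r).
$$

Equality therefore holds in (6). By Theorem 3(b), $\partial_bf(\cdot,\rho)$ equals a constant $\gamma(\rho)$ for almost every $\rho$.

Suppose that $\varepsilon=0$. Under a maximizer, the convex function $\kappa(\cdot,\|X\|,Y)-v(Y)$ lies below $f(\cdot,\|X\|)$ and almost surely touches it at the interior point $X_{\le r}$. Along the chord through that point in direction $b$, the upper function is affine. The two functions therefore coincide on the chord, which gives (7).

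Suppose that $\varepsilon>0$. For almost every $(z,\rho)$, the integral

$$
\int\exp\Big(\frac{\kappa(z+tb,\rho,y)-v(y)-t\gamma(\rho)}{\varepsilon}\Big)\,d\nu(y)
$$

is constant for small $|t|$. Each integrand is convex in $t$, so $\nu$-almost every integrand is affine near $t=0$. A positive affine function that is also log-convex is constant. Thus (7) holds $\mu\otimes\nu$-almost everywhere. A maximizer has finite mutual information and is therefore absolutely continuous with respect to $\mu\otimes\nu$. ∎

**Proof of Theorem 1.** Center $\nu$, let $\pi$ maximize $J$, and write $C=C_\pi$.

*Part (a).* Choose an $r$-dimensional subspace $S$ containing the columns of $C$, and construct $(X',Y)$ as in the proof of Lemma 4. The first term of (2) is unchanged, and the mutual information does not increase. The first $r$ rows of $\mathbb E[X'Y^T]$ form the matrix $U^TC$, whose Frobenius norm is $\|C\|_F$. So $(X',Y)$ is also optimal, and it has the required Markov property.

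*Part (b): the column space.* Identity (3) has the following consequence.

$(\ast)$ For every $A$, we have $\max H_A-8\|A\|_F^2\le\max J$. If equality holds, every maximizer of $H_A$ has cross-covariance $A$.

Equality holds for $A=C$, and $\pi$ maximizes $H_C$.

Now let $S$ be the column space of $C$, and let $\ell\le r$ be its dimension. Suppose that $S$ is not principal, so that $\ell\ge1$. Write $C=UB$, where $U$ is given by Theorem 3 and $B\in\mathbb R^{\ell\times r}$ has rank $\ell$. Apply Lemma 4, with $\ell$ in place of $r$, to

$$
\kappa(z,\rho,y)=4\rho^2\|y\|^2+16z^TBy.
$$

Here $\mathcal V(U)=\max H_C$ and $\mathcal V(E_\ell)=\max H_{E_\ell B}$. Since $\|E_\ell B\|_F=\|C\|_F$,

$$
\max J=\mathcal V(U)-8\|C\|_F^2\le\mathcal V(E_\ell)-8\|E_\ell B\|_F^2\le\max J.
$$

Both inequalities are equalities. Under a maximizer for $\mathcal V(E_\ell)$, statement $(\ast)$ gives $\mathbb E[XY^T]=E_\ell B$, while (7) gives $16\,b^TBY=\gamma(\|X\|)$. Consequently

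$$
16\,E_\ell BB^Tb=\mathbb E\big[X\gamma(\|X\|)\big]=0,
$$

because $X$ is symmetric. This is impossible, since $BB^T$ is invertible and $b\neq0$. Hence $S$ is principal.

*Part (b): the form of the coupling.* If $\lambda_r>\lambda_{r+1}$, every principal subspace of dimension at most $r$ lies in $\mathrm{span}(e_1,\dots,e_r)$. The last $d-r$ rows of $C$ therefore vanish, and the expectation in $H_C$ depends only on the law of $(G,Y)$. Let $K(G,dx)$ be the conditional law of $X$ given $G$.

For $\varepsilon>0$, we use the resampling step of (Reshetova et al., 2021, proof of Theorem 1). Keep $(G,Y)$ and redraw $X$ from $K(G,\cdot)$. This raises $H_C$ by $\varepsilon I_\pi(X;Y\mid G)$. Since $\pi$ maximizes $H_C$, this conditional mutual information is zero.

For $\varepsilon=0$, suppose that some coordinate $Y_j$ is not a function of $G$. Put

$$
h=\tfrac12\big(\tanh Y_j-\mathbb E[\tanh Y_j\mid G]\big).
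$$

Keep $(G,Y)$ and draw $\hat X$ from $(1+h\,\mathrm{sign}(x_d))K(G,dx)$. This is a probability measure, because $|h|\le1$ and $K$ is symmetric in $x_d$. Since $\mathbb E[h\mid G]=0$, the vector $\hat X$ has law $\mu$. The new coupling also maximizes $H_C$, so its cross-covariance is $C$ by $(\ast)$. However,

$$
\mathbb E[\hat X_dY_j]=\tfrac12\,\mathbb E\Big[\mathbb E\big[|X_d|\,\big|\,G\big]\,\mathrm{Cov}(\tanh Y_j,Y_j\mid G)\Big]>0,
$$

whereas the last row of $C$ is zero. Thus $Y$ is a function of $G$. ∎

**Proof of Theorem 2.** Take $U$ from Theorem 3, and choose an orthogonal $O$ with $OU=E_r$. Write $\nu$ as the law of $UY$, where the support of $Y$ spans $\mathbb R^r$. Let

$$
\kappa(z,\rho,y)=-\big(\rho^2-2z^Ty+\|y\|^2\big)^{p/2}.
$$

The expression in parentheses is positive on $\Omega$, and

$$
\partial_b^2\kappa=p(2-p)\big(\rho^2-2z^Ty+\|y\|^2\big)^{p/2-2}(b^Ty)^2\ge0.
$$

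We have $W_{p,\varepsilon}(\mu,\nu)=-\mathcal V(U)$ and $W_{p,\varepsilon}(\mu,O_\#\nu)=-\mathcal V(E_r)$, so Lemma 4 gives the inequality. Under the additional assumptions, equality and (7) would force $b^TY=0$ almost surely. This contradicts the fact that the support of $Y$ spans $\mathbb R^r$. ∎

## 4 Comparing Projections at a Fixed Norm

The proof of Theorem 3 starts from Gaussian interpolation (Kahane, 1986). We choose a path along which variance moves between two adjacent coordinates at a time, in a single direction. Four auxiliary coordinates then suffice to express the derivative along the path through linear maps that do not depend on the variances. The resulting identity is linear in the density, so it extends to densities that are not Gaussian. A related use of two auxiliary exponential variables appears in the study of scalar Gaussian quadratic forms (Bock et al., 1987; Székely and Bakirov, 2003).

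For $w=(x,\alpha,\beta)\in\mathbb R^d\times\mathbb R^2\times\mathbb R^2$ and $k<d$, define

$$
\sigma_k(w)=x^2+\|\alpha\|^2e_k+\|\beta\|^2e_{k+1}.
$$

The coordinates of $\sigma_k(w)$ sum to $\|w\|^2$. We write $D_kP=\partial P/\partial s_k-\partial P/\partial s_{k+1}$.

**Proposition 5.** *Let $S$ be as in Theorem 3. There are an orthonormal basis $U$ of $S$ and finitely many triples $(k_j,b_j,L_{j,t})$ with the following properties. Each $k_j$ is an index less than $d$, each $b_j$ lies in $\mathbb R^r$, and each $L_{j,t}\in\mathbb R^{r\times(d+4)}$ has orthonormal rows and is continuous in $t\in[0,1]$. For every $f\in C^2(\mathbb R^r)$ with bounded Hessian and every $P\in C_c^1(\mathbb R^d)$,*

$$
\int\big[f(x_{\le r})-f(U^Tx)\big]P(x^2)\,dx=\frac1{4\pi^2}\sum_j\int_0^1\!\!\int_{\mathbb R^{d+4}}\partial_{b_j}^2f(L_{j,t}w)\,D_{k_j}P(\sigma_{k_j}(w))\,dw\,dt.\tag{8}
$$

When $f$ is convex and $P$ satisfies (4), both factors in the integrand on the right are nonnegative.

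### 4.1 Proofs

**Proof of Proposition 5.** We first prove a Gaussian identity. Let $\lambda_1,\dots,\lambda_d$ be positive numbers *in any order*, and let $X\sim\mathcal N(0,\mathrm{diag}(\lambda))$. Let $W^{(k)}=(X,\alpha,\beta)$, where $X$, $\alpha\sim\mathcal N(0,\lambda_kI_2)$ and $\beta\sim\mathcal N(0,\lambda_{k+1}I_2)$ are independent. We will construct $U$ and the triples, independently of $\lambda$, so that

$$
\mathbb Ef(X_{\le r})-\mathbb Ef(U^TX)=\frac12\sum_j(\lambda_{k_j}-\lambda_{k_j+1})\int_0^1\mathbb E\,\partial_{b_j}^2f\big(L_{j,t}W^{(k_j)}\big)\,dt.\tag{9}
$$

*Step 1: a triangular basis of a hyperplane.* Consider a hyperplane of $\mathbb R^n$, $n\le d$, with unit normal $u$. Applying the QR factorization to the transpose of any orthonormal basis gives an orthonormal basis $V\in\mathbb R^{n\times(n-1)}$ with $V_{ij}=0$ for $i<j$. Let $v_1,\dots,v_n\in\mathbb R^{n-1}$ be its rows, viewed as column vectors. Then $v_i\in\mathrm{span}(e_1,\dots,e_i)$ for $i<n$, and $\sum_iv_iv_i^T=I$.

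For $k<n$, let $V_{[k]}$ be the upper left $k\times k$ block of $V$. Triangularity and $VV^T=I-uu^T$ give

$$
V_{[k]}V_{[k]}^T=I_k-u_{\le k}u_{\le k}^T.
$$

The matrix $V_{[k]}^TV_{[k]}$ has the same eigenvalues, so $I_k-V_{[k]}^TV_{[k]}$ is positive semidefinite with rank at most one. Hence there is $a_k\in\mathbb R^{n-1}$ such that

$$
\sum_{i\le k}e_ie_i^T-\sum_{i\le k}v_iv_i^T=a_ka_k^T.\tag{10}
$$

With the conventions $a_0=a_n=0$ and $e_n=0$ in $\mathbb R^{n-1}$, equation (10) holds for $0\le k\le n$. Taking differences gives

$$
v_kv_k^T+a_ka_k^T=e_ke_k^T+a_{k-1}a_{k-1}^T,\qquad1\le k\le n.\tag{11}
$$

*Step 2: interpolation.* For $1\le k<n$ and $t\in[0,1]$, define a linear map into $\mathbb R^{n-1}$ by

$$
M_{k,t}w=\sum_{i\le k}x_iv_i+\sum_{k<i\le n}x_ie_i+\big(\sqrt t\,\alpha_1+\sqrt{1-t}\,\beta_1\big)a_k.
$$

By (10), $M_{k,t}M_{k,t}^T=I$. The Gaussian vector $M_{k,t}W^{(k)}$ has covariance

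$$
\Sigma_{k,t}=\sum_{i\le k}\lambda_iv_iv_i^T+\sum_{k<i\le n}\lambda_ie_ie_i^T+\big(t\lambda_k+(1-t)\lambda_{k+1}\big)a_ka_k^T.
$$

Equation (11) shows that

$$
\Sigma_{n-1,0}=\mathrm{Cov}(V^TX_{\le n}),\qquad\Sigma_{k,1}=\Sigma_{k-1,0}\ \ (k\ge2),\qquad\Sigma_{1,1}=\mathrm{Cov}(X_{\le n-1}).
$$

These segments therefore form a path between the two covariances. On the $k$th segment,

$$
\tfrac{d}{dt}\Sigma_{k,t}=(\lambda_k-\lambda_{k+1})a_ka_k^T.
$$

For $g\in C^2$ with bounded Hessian and $Z_t\sim\mathcal N(0,\Sigma_t)$, the Gaussian interpolation formula states that $\frac d{dt}\mathbb Eg(Z_t)=\frac12\mathbb E\,\mathrm{Tr}(\dot\Sigma_t\nabla^2g(Z_t))$. Integrating along the path gives

$$
\mathbb Eg(X_{\le n-1})-\mathbb Eg(V^TX_{\le n})=\frac12\sum_{k<n}(\lambda_k-\lambda_{k+1})\int_0^1\mathbb E\,\partial_{a_k}^2g\big(M_{k,t}W^{(k)}\big)\,dt.\tag{12}
$$

*Step 3: arbitrary codimension.* Put $S_d=S$. For $n=d,\dots,r+1$, choose a hyperplane of $\mathbb R^n$ containing $S_n$, let $V_n$ be its triangular basis, and put $S_{n-1}=V_n^TS_n$. Every $S_n$ has dimension $r$, so $S_r=\mathbb R^r$.

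Define $U_r=I_r$ and $U_n=V_nU_{n-1}$. Then $U_n$ is an orthonormal basis of $S_n$, and we take $U=U_d$. Apply (12) with $V=V_n$ and $g(\cdot)=f(U_{n-1}^T\,\cdot)$, and sum over $n$. The left sides telescope. This proves (9), with one triple $(k,\,U_{n-1}^Ta_k,\,U_{n-1}^TM_{k,t})$ for each pair $(n,k)$.

*Step 4: arbitrary $P$.* Let $q_i=1/\lambda_i$, $P_q(s)=e^{-q^Ts/2}$, and $N_q=\prod_i(2\pi/q_i)^{1/2}$. The densities of $X$ and $W^{(k)}$ are

$$
\frac{P_q(x^2)}{N_q}\qquad\text{and}\qquad\frac{q_kq_{k+1}}{4\pi^2}\,\frac{P_q(\sigma_k(w))}{N_q}.
$$

Moreover,

$$
\tfrac12(\lambda_k-\lambda_{k+1})q_kq_{k+1}P_q=\tfrac12(q_{k+1}-q_k)P_q=D_kP_q.
$$

Multiplying (9) by $N_q$ thus proves (8) for $P=P_q$, for every $q\in(0,\infty)^d$.

Now let $P\in C_c^1(\mathbb R^d)$. On the nonnegative orthant, substitute $\xi_i=e^{-s_i/2}$ and write $P(s)=\xi_1\cdots\xi_d\,R(\xi)$. The function $R$ vanishes near the faces $\xi_i=0$ and belongs to $C^1([0,1]^d)$. Approximating $R$ in $C^1$ by polynomials gives linear combinations $P^{(m)}$ of the $P_q$ such that

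$$
|P-P^{(m)}|+\|\nabla P-\nabla P^{(m)}\|\le\delta_m\,e^{-(s_1+\dots+s_d)/2}
$$

on the orthant, with $\delta_m\to0$. The exponential equals $e^{-\|x\|^2/2}$ on the left of (8) and $e^{-\|w\|^2/2}$ on the right. Both sides therefore converge. ∎

**Proof of Theorem 3(a).** Take $U$ from Proposition 5. Let $P(x^2)$ be the density of $\mu$, let $A\subset(0,\infty)$ be a bounded Borel set, and let $f$ be convex and Lipschitz on $\mathbb R^r$. We claim that

$$
\mathbb E\Big[\big(f(X_{\le r})-f(U^TX)\big)\mathbf 1\{\|X\|^2\in A\}\Big]\ge0.\tag{13}
$$

By mollification, we may assume that $f$ is smooth with bounded Hessian. For $N>0$, the function

$$
Q(s)=\min\{P(s),N\}\,\mathbf 1\{s_1+\dots+s_d\in A\}
$$

satisfies (4). Extend it by zero outside the positive orthant, and put $Q_\delta(s)=\int Q(s+h)\chi_\delta(h)\,dh$, where $\chi_\delta$ is the rescaling by $\delta$ of a smooth probability density supported in $(1,2)^d$. Then $Q_\delta\in C_c^\infty(\mathbb R^d)$, and $D_kQ_\delta\ge0$ on the nonnegative orthant. So the left side of (8) is nonnegative for $Q_\delta$. As $\delta\to0$, $Q_\delta(x^2)\to Q(x^2)$ boundedly and almost everywhere. Letting $\delta\to0$ and then $N\to\infty$ proves (13).

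Apply (13) to the countable family of maxima of finitely many affine functions with rational coefficients. These approximate every convex function on $\mathbb R^r$ locally uniformly. Hence, for almost every value of $\|X\|$, the conditional law of $U^TX$ is dominated in the convex order by that of $X_{\le r}$. It follows that the bounded vectors

$$
\Xi=\frac{(U^TX,\|X\|)}{1+\|X\|},\qquad\Xi'=\frac{(X_{\le r},\|X\|)}{1+\|X\|}
$$

satisfy $\mathbb E\varphi(\Xi)\le\mathbb E\varphi(\Xi')$ for every convex $\varphi$ on $\mathbb R^{r+1}$.

By Strassen's theorem (Strassen, 1965), two laws with this property have a coupling under which $\mathbb E[\Xi'\mid\Xi]=\Xi$. The last coordinates then form a martingale pair with equal second moments, so they coincide almost surely.

Starting from $X$, compute $\Xi$ and draw $\Xi'$ from this coupling. Then draw $X'$ from $\mu$ conditioned on $(X'_{\le r},\|X'\|)/(1+\|X'\|)=\Xi'$. This gives (5) and the Markov property. Jensen's inequality gives (6). ∎

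**Proof of Theorem 3(b).** Since $S$ is not principal, the left side of (9) is positive for $f(z)=\|z\|^2$. So some index $j$ satisfies $\lambda_{k_j}>\lambda_{k_j+1}$ and $b_j\ne0$. Put $b=b_j$.

Define conditional expectations given $\|X\|=\rho$ by polar coordinates, and write

$$
\Delta_\rho(g)=\mathbb E\big[g(X_{\le r})-g(U^TX)\,\big|\,\|X\|=\rho\big].
$$

Let $g\in C^2(\mathbb R^r)$ be convex with bounded Hessian. Apply (8) to $g$ and to a function $P$ that equals $P_q(s)\,\omega(s_1+\dots+s_d)$ on the orthant, where $q_i=1/\lambda_i$ and $0\le\omega\in C_c^\infty(0,\infty)$. On the orthant, $D_kP=\frac12(q_{k+1}-q_k)P\ge0$, so we may discard all terms except the $j$th.

On the sphere $\|w\|=\rho$ we have $P_q(\sigma_k(w))\ge e^{-\rho^2/(2\lambda_d)}$. The image of the uniform law on this sphere under $L_{j,t}$ has density proportional to $(\rho^2-\|z\|^2)^{(d+2-r)/2}$. Letting $\omega$ concentrate at $\rho^2$, we obtain

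$$
\Delta_\rho(g)\ge c(\rho)\int_{\|z\|<\rho}\partial_b^2g(z)\,(\rho^2-\|z\|^2)^{(d+2-r)/2}\,dz
$$

for every $\rho>0$, where $c(\rho)>0$ does not depend on $g$. Consequently, for every smooth $\zeta\ge0$ with compact support in the ball $\|z\|<\rho$, there is $c(\rho,\zeta)>0$ such that

$$
\Delta_\rho(g)\ge c(\rho,\zeta)\int g\,\partial_b^2\zeta\,dz\ge0.\tag{14}
$$

Mollification extends (14) to convex Lipschitz $g$. It then extends to every finite convex $g$ on the ball that is integrable under both conditional laws. Indeed, for large $m$ the functions $g_m(z)=\inf_{\|z'\|<\rho}[g(z')+m\|z-z'\|]$ are convex and Lipschitz on $\mathbb R^r$, and they increase to $g$ locally uniformly on the ball.

Suppose now that the two sides of (6) are finite and equal. For almost every $\rho$, the function $g=f(\cdot,\rho)$ is integrable under both conditional laws. Since $r<d$, the conditional law of $X_{\le r}$ has a positive density on the ball. So $g$ is finite almost everywhere on the ball, and hence everywhere on it by convexity.

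By (14), $\Delta_\rho(f(\cdot,\rho))\ge0$. Its average over $\rho$ is zero, so it vanishes for almost every $\rho$. For such $\rho$, (14) gives $\partial_b^2g=0$ in the sense of distributions. The distributional Hessian of $g$ is a positive semidefinite matrix of measures, so this implies $(\nabla^2g)b=0$. Thus $\partial_bg$ is constant on the ball. ∎

## 5 An Explicit Embedding and the Role of the Assumptions

For $r=1$, Theorem 1 reduces multidimensional scaling of Gaussian data to a convex problem. Pointwise cubic optimality conditions for this objective appear in (Murray and Pickarski, 2024). The next result identifies the global minimizer.

**Proposition 6.** *Let the data be Gaussian with $d\ge2$ and $\lambda_1>\lambda_2$, and put $\tau=\mathrm{Tr}\,\Lambda$. Among all real random variables $Y$ with finite fourth moment, jointly distributed with $X$, the minimizers of*

$$
\mathbb E\big(\|X-\bar X\|^2-(Y-\bar Y)^2\big)^2
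$$

*are $Y=\pm T(X)+\text{constant}$. Here $T(x)$ is the unique root having the sign of $x_1$ of*

$$
y^3+\big(3m-\tau-\|x\|^2\big)y=2cx_1,\tag{15}
$$

*where $m=\mathbb E\,T(X)^2$ and $c=\mathbb E[X_1T(X)]>0$.*

**Proof.** By Theorem 1, applied to the law of $Y$, the infimum is unchanged if we restrict to centered functions $Y$ of $X$ with $\mathbb E[XY]$ parallel to $e_1$. Every centered minimizer has this form. For such $Y$, the objective is a constant plus

$$
2\,\mathbb EY^4+6(\mathbb EY^2)^2-4\,\mathbb E\big[(\|X\|^2+\tau)Y^2\big]-8(\mathbb E[X_1Y])^2.
$$

This is at least $\Psi(Y^2)$, where

$$
\Psi(t)=2\,\mathbb Et^2+6(\mathbb Et)^2-4\,\mathbb E\big[(\|X\|^2+\tau)t\big]-8\big(\mathbb E[|X_1|\sqrt t]\big)^2.
$$

Equality holds exactly when $X_1Y$ is almost surely nonnegative or almost surely nonpositive.

The map $t\mapsto(\mathbb E[|X_1|\sqrt t])^2$ is concave by the reverse Minkowski inequality, and it is at most $\lambda_1\mathbb Et$. So $\Psi$ is continuous, strictly convex and coercive on the nonnegative functions in $L^2(\mu)$. It has a unique minimizer $t_*$, which is even in $x$ by uniqueness. Hence $T=\mathrm{sign}(x_1)\sqrt{t_*}$ is centered, and $\pm T$ are the only centered minimizers.

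Small positive constants make $\Psi$ negative, so $t_*\ne0$ and $c>0$. Moreover, $t_*>0$ almost everywhere. Otherwise, adding $\delta$ on its zero set would lower the last term of $\Psi$ by order $\sqrt\delta$ and change the others by $O(\delta)$. Finally, differentiating $\Psi(t_*(1+\delta h))$ at $\delta=0$ for every bounded $h$ gives

$$
t_*^2+(3m-\tau-\|x\|^2)t_*=2c|x_1|\sqrt{t_*},
$$

which is (15). ∎

For fixed $x_1\ne0$, the magnitude of this root increases strictly with $\|x\|$. The norm therefore cannot be removed from Theorem 1. The optimal embedding has the sign of the first principal component, and it pushes points with a large residual outward.

Two examples explain the other assumptions.

First, Theorem 2 fails for every $p>2$. Take Gaussian data with $\lambda_1>\lambda_d$ and $\nu=\delta_{e_d}$. The function $(\rho^2-2z+1)^{p/2}$ is strictly convex in $z$. Theorem 3 and symmetry then give $\mathbb E\|X\pm e_1\|^p>\mathbb E\|X-e_d\|^p$.

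Second, elliptical symmetry alone does not suffice for Theorem 3. Let $X=(2\cos\theta,\sin\theta)$ with $\theta$ uniform. If $X'$ has the same law and the same norm as $X$, then $|X_1'|=|X_1|$. On the event $|X_2|>|X_1|$, this rules out $\mathbb E[X_1'\mid X]=\pm X_2$.

## 6 Conclusion

We showed that quadratic GW learning from Gaussian data uses only the top principal components and the norm, for every lower-dimensional model. We also extended the principal subspace theorem to $p$-Wasserstein losses with $p<2$. Both results follow from a convex-order comparison of projections that holds conditionally on the norm. Our arguments do not determine the optimal GW map inside the principal subspace for $r\ge2$. They also do not cover GW with unsquared distances, or optimal quantizers for $p>2$.
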